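# Minimax Recovery of a Polygonal Null Region in Simultaneous Functional Quantile Regression with Smooth Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the locally sparse quantile model of Hu and Cao (2026), this article asks how well the null region of the slope can be located when the predictor curves are too smooth for the slope itself to be estimated well. We study $C^r$ slopes supported on a polygonal set whose vertices are in general position and at distinct quantile levels. The slope has $s>2r+3$ bounded derivatives on its support and is nondegenerate at the corners. Suppose that the curves are bounded and sufficiently smooth, that their correlations stay away from $\pm1$ at a quadratic rate, and that the conditional density is regular. Then the minimax rate for the null region, when the support is convex, is
$$n^{-(s-2r-3)/(2s-1)}.$$
The same rate holds for non-convex and disconnected supports if $s\ge 2r+6$ and the curve and its first two derivatives have a nondegenerate covariance. Eigenvalue decay plays no role. The upper bound covers designs of rank two or three, under which the slope is not identified, and the lower bound holds for every sufficiently smooth design. For polynomial curves, identification is lost if $s=2r+3$, if an edge may bend, or if the model is used at only finitely many quantile levels.

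## 1 Introduction

A daily temperature record may affect crop yield only in some weeks, and only in some part of the yield distribution. To find out when and where, Hu and Cao (2026) model the conditional quantiles of a response $Y$ given a curve $X$ by
$$
Q(u\mid X)=\alpha(u)+\int_0^1\beta(t,u)X(t)\,dt,\qquad u\in\mathscr U, \tag{1}
$$
where $\mathscr U\subset(0,1)$ is a compact interval. As in their Theorem 2, we keep only an intercept among the scalar covariates. They take $\beta$ to vanish on part of its domain and estimate this null region by a union of triangles.

Their theory bounds the error of the fitted slope. It assumes that the covariance of $X$ has strictly positive eigenvalues, and the sparse estimator also needs a restricted eigenvalue condition; see their (A4), (A7) and (A8). No rate is given for the null region.

Conditions of this kind seem unavoidable. Curves smoothed with a fixed basis have a covariance of finite rank, so $\beta$ is not identified. For infinitely differentiable curves, $\beta$ cannot be estimated at any polynomial rate over the classes studied here. We show that a polygonal null region can nevertheless be estimated at a polynomial rate, and we determine that rate.

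The reason is that corners leave a trace across quantile levels. Let $\beta$ be $C^r$ overall and smoother than that on its support. For a smooth curve $x$, the function $u\mapsto Q(u\mid x)-\alpha(u)$ is then smooth except at the levels of the vertices. At a nondegenerate vertex $(t_v,u_v)$, its derivative of order $2r+3$ jumps by a multiple of $x(t_v)$. The position of the jump gives $u_v$, and the way its size depends on $x$ gives $t_v$. The covariance operator never has to be inverted.

Functional quantile regression was studied by Cardot et al. (2005). Kato (2012) obtained minimax rates for the slope surface, and these deteriorate as the eigenvalues decay faster. In mean regression, exponential decay leads to logarithmic rates (Cardot and Johannes, 2010). Null regions of a univariate slope were considered by James et al. (2009), Zhou et al. (2013), Hall and Hooker (2016) and Lin et al. (2017), whose procedures work through a fitted slope. We know of no earlier result that recovers the null region at a polynomial rate when the slope is unidentified.

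The closest ideas come from inverse problems. Quinto (1993) described which singularities are visible in limited tomographic data. Milanfar et al. (1995) reconstructed polygons from moments, and Blåsten et al. (2014) showed that corners are always visible in a scattering problem. Goldenshluger and Zeevi (2006) estimated convex boundaries from blurred images, at rates that depend on the degree of ill-posedness. Locating a jump against a smoother background in one dimension was studied by Müller (1992) and Goldenshluger et al. (2006). We use Müller's one-sided fits, and our exponents are of the type found in the latter paper.

Under the conditions of Section 3, this article makes three contributions.

1. We construct an estimator of the null region whose rate does not involve eigenvalue decay.
2. We prove a matching lower bound, with no logarithmic gap, for each sufficiently smooth design. Thus an injective covariance gives no better exponent than a covariance of rank three.
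3. For polynomial curves, we show that interior smoothness, straight edges and a growing number of quantile levels are each necessary.

Section 2 describes the estimator and Section 3 states the results. Section 4 gives an example, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2 Simultaneous Functional Quantile Regression with a Polygonal Support

Let $\Omega=[0,1]\times\mathscr U$ and let $P$ be the support of $\beta$, so that the null region is $\Omega\setminus P$. We measure the error of an estimate $\hat P$ by the area $|\hat P\triangle P|$, which is also the area error of the estimated null region.

A *polygonal set* is the closure of the set of points enclosed by an odd number of finitely many disjoint simple closed polygons. It may be disconnected and may have holes. The *height* of a point is its $u$-coordinate. A non-horizontal edge $e$ lies on a line $t=\gamma_e(u)$, and we call $\gamma_e'$ its *inclination*.

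Write $\|f\|_{(k)}$ for the $W^{k,\infty}$ norm, that is, the largest supremum norm of a derivative of order at most $k$. Fix integers $r\ge0$ and $s$, and put
$$
m=2r+3,\qquad w=n^{-1/(2s-1)},\qquad \delta_n=w^{s-m}.
$$
Let $\mathcal H$ be the Sobolev space $H^3[0,1]$, with norm $\|\cdot\|$. Let $\Gamma_t=\operatorname{cov}\{X(t),X(\cdot)\}\in\mathcal H$, and let $\Sigma_t$ be the covariance matrix of $(X(t),X'(t),X''(t))$. Their sample versions are $\hat\Gamma_t$ and $\hat\Sigma_t$. The estimator works with the $\mathcal H$-valued function
$$
b(u)=\operatorname{cov}\{Q(u\mid X),X(\cdot)\}=\int_0^1\beta(t,u)\Gamma_t\,dt .
$$

### 2.1 Estimation of the Null Region

The constants $c_0$ and $L$ below are those of Section 3. Split the sample into two halves. Use as a grid the multiples of $w$ in $\mathscr U$ that lie at least $c_0/2$ from its endpoints, and write $\nabla f(u)=f(u+w)-f(u)$.

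**Step 1 (pilot).** Consider the functionals $x\mapsto\alpha+\int fx$ with $|\alpha|\le L$ and $\|f\|_{L_2}\le L$. Let $\mathcal F_n$ be a minimal $n^{-2/5}$-net of them, in the supremum norm over $\{x:\|x\|_{(s)}\le L\}$. Let $\hat Q(u\mid\cdot)$ minimize the check loss at level $u$ over $\mathcal F_n$ on the first half of the sample. With $\tau=n^{-1/5}$, let $\hat q(u\mid x)$ be
$$\{\hat Q(u+\tau\mid x)-\hat Q(u\mid x)\}/\tau,$$
truncated to $[c_0,L]$.

**Step 2 (correction).** Let $\bar X$ be the mean curve of the first half. Let $\hat b(u)$ be the average of $Z(u)(X-\bar X)$ over the second half, where
$$
Z(u)=\hat Q(u\mid X)+\hat q(u\mid X)\big[u-1\{Y\le\hat Q(u\mid X)\}\big].
$$
This is the usual influence-function correction (Firpo et al., 2009; Kallus and Oprescu, 2023), with the difference quotient of Hendricks and Koenker (1992).

**Step 3 (vertices).** Flag a grid point $u$ if $\|\nabla^{m+1}\hat b(u)\|>w^{m+1/4}$. Group flagged points that lie within $(m+1)w$ of each other. From each group pick one point $\tilde u$, and put $I=[\tilde u,\tilde u+(m+1)w]$.

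Let $\hat p_-$ be the polynomial of degree $s-1$ that interpolates $\hat b$ at the $s$ grid points ending at the left endpoint of $I$. Define $\hat p_+$ from the $s$ grid points starting at the right endpoint. Put $\hat D=\hat p_+-\hat p_-$ and
$$
\hat u=\arg\min_{u\in I}\|\hat D^{(m-1)}(u)\|,\qquad
\hat A_i=\frac{\hat D^{(m+i)}(\hat u)}{(m+i)!},\qquad
(\hat\lambda,\hat t)=\arg\min_{\lambda,t}\|\hat A_0-\lambda\hat\Gamma_t\|.
$$
Each group gives one estimated vertex $(\hat t,\hat u)$.

**Step 4 (edges).** If $P$ is known to be convex, let $\hat P$ be the convex hull of these vertices. Otherwise, at each vertex and for $i=1,2$, let $\hat\mu_i$ be $i!/\hat\lambda$ times entry $i$ of
$$\hat\Sigma_{\hat t}^{-1}\big(\hat A_i(\hat t),\hat A_i'(\hat t),\hat A_i''(\hat t)\big)^\top,$$
with the entries numbered $0,1,2$. Estimate the inclinations of the two edges at this vertex by
$$
\hat\mu_1\pm\{(m+2)(\hat\mu_2-\hat\mu_1^2)_+\}^{1/2}. \tag{2}
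$$
For each of the two values, join the vertex to the estimated vertex whose connecting line has the nearest inclination. Let $\hat P$ be the polygonal set with these edges.

If any step is undefined, take $\hat P=\emptyset$.

### 2.2 Parameter Tuning

The rate is governed by the spacing $w$. A one-sided estimate of an $m$th derivative has bias of order $w^{s-m}$. Its stochastic error is of order $w^{-m}(w/n)^{1/2}$, because the increments of $\hat b$ have variance of order $w/n$. Our choice of $w$ equates the two. The procedure fits $O(n^{1/(2s-1)})$ quantile levels.

## 3 Theoretical Properties

Fix $c_0>0$ and $L\ge1$. We use the following conditions.

- **(C1)** The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., and $\|X\|_{(s)}\le L$ almost surely.
- **(C2)** For all $t,t'$, $\operatorname{var}X(t)\ge c_0$ and $1-\operatorname{corr}^2\{X(t),X(t')\}\ge c_0(t-t')^2$.
- **(C3)** Model (1) holds with $|\alpha|\le L$. Almost surely, $q(u\mid X)=\partial_uQ(u\mid X)$ takes values in $[c_0,L]$ and is $L$-Lipschitz on $\mathscr U$.
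- **(C4)** The support $P$ is a polygonal set at distance at least $c_0$ from $\partial\Omega$. The heights of any two vertices differ by at least $c_0$, and any three vertices span a triangle of area at least $c_0$.
- **(C5)** $\beta\in C^r(\Omega)$, and on $P$ it equals a function $G$ with $\|G\|_{(s)}\le L$ on $\Omega$. At each vertex $v$, $|\partial_t^{2r+2}G(v)|\ge c_0$.
- **(C6)** The smallest eigenvalue of $\Sigma_t$ is at least $c_0$ for all $t$.

A function that vanishes to order $r+1$ on two edges must vanish to order $2r+2$ where they meet. The last part of (C5) says that it vanishes to no higher order. Condition (C6) is used only for supports not known to be convex.

**Theorem 1.** *Let $s\ge m+1$ and assume (C1)–(C5). With probability tending to one, Step 3 gives exactly one estimate $(\hat t_v,\hat u_v)$ for each vertex $v=(t_v,u_v)$, and*
$$
\max_v|\hat t_v-t_v|=O_p(\delta_n),\qquad \max_v|\hat u_v-u_v|=O_p(w\delta_n).
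$$
*Moreover, $|\hat P\triangle P|=O_p(\delta_n)$ in each of the following cases:*

1. *$P$ is convex and the convex hull is used;*
2. *$s\ge m+3$, condition (C6) holds, and (2) is used.*

*All statements are uniform over the distributions satisfying these conditions.*

For the lower bounds, the class must be large enough to contain a pentagon. From now on we assume $c_0\le c_*$, where $c_*>0$ depends only on $r,s,L$ and $\mathscr U$.

**Theorem 2.** *Let $s\ge m+1$. Fix any law of $X$ that satisfies (C1) and under which $\|X\|_{(a)}$ is almost surely bounded for $a=m(m+5)$. There is $c>0$ such that, for all large $n$,*
$$
\inf_{\tilde P}\ \sup\ \Pr\big(|\tilde P\triangle P|\ge c\,\delta_n\big)\ge\tfrac14 .
$$
*The infimum is over all estimators, which may know $\alpha$ and the law of $X$. The supremum is over conditional laws satisfying (C3)–(C5) for which $P$ is a convex pentagon.*

**Corollary 1.** *For every design as in Theorem 2 that satisfies (C2), the minimax rate in probability over (C3)–(C5) with convex $P$ is*
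$$
\delta_n=n^{-(s-2r-3)/(2s-1)}.
$$
*If $s\ge2r+6$ and (C6) holds, this is also the minimax rate without convexity.*

The next theorem shows what cannot be improved. We call a design *polynomial* if $X$ is almost surely a polynomial of bounded degree.

**Theorem 3.** *Fix a law of $X$ satisfying (C1).*

*(a) Interior smoothness. Let the design be polynomial and $s=m$. Two slopes with different supports satisfy (C3)–(C5) and give the same law of $(X,Y)$.*

*(b) Number of levels. Let the design be polynomial and $s>m$. There is $c>0$ with the following property. For any set of $n_u$ levels, two slopes satisfy (C3)–(C5), give the same conditional quantiles at all these levels, and have supports that differ in area by at least $c\,n_u^{-(s-m)}$.*

*(c) Straight edges. Let $s>m$, and let $\|X\|_{(a)}$ be almost surely bounded for some $a\ge s$. Suppose that one edge of the pentagon may be replaced by a smooth arc within distance one of it in $\|\cdot\|_{(s)}$. Then the bound of Theorem 2 holds with $n^{-(s+2)/(2s+2a)}$ in place of $\delta_n$. For a polynomial design, the support is not identified.*

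*(d) The slope. Under the design assumptions of (c), and over (C3)–(C5), the same lower bound holds for the $L_2(\Omega)$ error in $\beta$, even when $P$ is known. For a polynomial design, $\beta$ is not identified.*

By part (b), for a polynomial design, a method that relies on (1) at only $n_u$ levels needs $n_u\gtrsim n^{1/(2s-1)}$ to reach the optimal rate. If all the norms $\|X\|_{(a)}$ are bounded, parts (c) and (d) exclude every polynomial rate for curved boundaries and for the slope.

## 4 An Example

Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-1,1]$, and put
$$
X(t)=\sum_{k=0}^{D}\xi_k\frac{t^k}{k!},\qquad 1\le D\le\infty .
$$
Every norm $\|X\|_{(a)}$ is at most $e$. For small $c_0$, the terms $k=0,1$ give (C2), and the terms $k=0,1,2$ give (C6).

When $D=1$, the curves are straight lines. Model (1) becomes an ordinary quantile regression on $(\xi_0,\xi_1)$, with coefficients $\int\beta(t,u)\,dt$ and $\int t\beta(t,u)\,dt$. Their $m$th derivatives jump only at the heights $u_v$, and the ratio of the second jump to the first is $t_v$. These two coefficient curves therefore determine a convex support with any number of vertices.

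When $D=\infty$, the covariance is injective, so (A2) and (A4) of Hu and Cao hold. The slope is identified, but it cannot be estimated at a polynomial rate.

Take $r=1$ and $s=8$. The minimax rate for the null region is $n^{-1/5}$ for every $D$ from $2$ to $\infty$, and also for $D=1$ when the support is convex. Some condition like (C2) is needed: for constant curves, translating $\beta$ in time does not change the law of the data.

## 5 Conclusions and Discussion

For smooth predictors, estimating a polygonal null region and estimating the slope are very different problems. The first has a polynomial minimax rate that ignores eigenvalue decay, while the second may have no consistent solution. The information lies in how the quantiles change with the level, so it is available only in a simultaneous model.

The results have limits. The estimator needs $r$, $s$ and the constants of the class, and its pilot was chosen for ease of proof rather than computation. Vertices at a common height, and hence horizontal edges, are excluded. The order $m(m+5)$ in Theorem 2 is not optimized, and we have not determined the minimax rate for rougher curves. We make no claim that the group LASSO estimator attains $\delta_n$.

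## SUPPLEMENTARY MATERIAL

Throughout, $\kappa=r+1$, so that $m=2\kappa+1$. The constants $c,C>0$ may change from line to line. In S1–S3 they depend only on $r,s,c_0$ and $L$.

### S1 The trace of a vertex

By (C4), the number of vertices is bounded and all inclinations are at most $1/c_0$ in absolute value. The lines from one vertex to two others have inclinations that differ by at least $2c_0$.

**Lemma 1.** *Between consecutive vertex heights, $\|b\|_{(s)}\le C$. For each vertex $v$ there are functions $b_\pm$ on $\{|u-u_v|\le c\}$ with $\|b_\pm\|_{(s)}\le C$, such that $b=b_-$ below $u_v$ and $b=b_+$ above it.*

*Put $D=b_+-b_-$ and $A_i=D^{(m+i)}(u_v)/(m+i)!$. Then $D^{(j)}(u_v)=0$ for $j<m$, and*
$$
A_0=\lambda\Gamma_{t_v},\qquad c\le|\lambda|\le C.
$$
*If $s\ge m+3$, then for $i=1,2$,*
$$
A_i-\frac{\lambda\mu_i}{i!}\Gamma^{(i)}_{t_v}\in\operatorname{span}\{\Gamma^{(j)}_{t_v}:j<i\}.
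$$
*Here $\Gamma_t^{(j)}=\partial_t^j\Gamma_t$, and the inclinations of the two edges at $v$ are $\mu_1\pm\{(m+2)(\mu_2-\mu_1^2)\}^{1/2}$.*

*Proof.* By (C1), $t\mapsto\Gamma_t$ has bounded $\|\cdot\|_{(s)}$ norm as a map into $\mathcal H$. Put $\epsilon_e=1$ if $P$ lies to the left of the edge $e$, and $\epsilon_e=-1$ otherwise. Away from vertex heights,
$$
b(u)=\sum_{e\text{ meeting level }u}\epsilon_e\int_0^{\gamma_e(u)}G(t,u)\Gamma_t\,dt .
$$
Each term has bounded $\|\cdot\|_{(s)}$ norm on a fixed neighbourhood of the heights of $e$. Define $b_-$ and $b_+$ by the sums valid just below and just above $u_v$.

Let $e,e'$ be the edges at $v$. Their signs agree if one goes up from $v$ and the other down, and are opposite otherwise. In every case,
$$
D(u)=\pm\int_{\gamma_e(u)}^{\gamma_{e'}(u)}G(t,u)\Gamma_t\,dt .
$$

Since $\beta\in C^r$, we have $\partial_t^jG=0$ on $e$ and $e'$ for $j\le r$. Let $T$ be the Taylor polynomial of $G$ at $v$ of degree $s-1$, and put $h=u-u_v$. The polynomial $\partial_t^jT(\gamma_e(u),u)$ has degree below $s-j$ and is $O(|h|^{s-j})$ along the edge, so it vanishes. The same holds for $e'$. Hence
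$$
T=(t-\gamma_e)^\kappa(t-\gamma_{e'})^\kappa p
$$
for a polynomial $p$, and $(2\kappa)!\,p(v)=\partial_t^{2\kappa}G(v)$.

Let $\sigma,\sigma'$ be the two inclinations and put $\sigma_y=\sigma+y(\sigma'-\sigma)$. Substituting $t=t_v+h\sigma_y$ gives
$$
D(u)=\pm h^m(\sigma'-\sigma)^m\int_0^1y^\kappa(1-y)^\kappa\,p(t_v+h\sigma_y,u)\,\Gamma_{t_v+h\sigma_y}\,dy+O(|h|^{s+1}).
$$
Expanding in $h$ gives the stated form of the $A_i$, with
$$
\lambda=\pm(\sigma'-\sigma)^mp(v)\int_0^1y^\kappa(1-y)^\kappa dy .
$$
Here $\mu_i$ is the mean of $\sigma_y^i$ when $y$ has the Beta$(\kappa+1,\kappa+1)$ distribution. That distribution has mean $1/2$ and variance $1/\{4(m+2)\}$, which gives the formula for the inclinations. ∎

### S2 The increments of $\hat b$

Let $E^*$ denote expectation given the first half of the sample.

**Lemma 2.** *On an event determined by the first half, with probability tending to one,*
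$$E^*\|\nabla\hat b(u)-\nabla b(u)\|^2\le Cw^{2s}$$
*for all consecutive grid points $u,u+w$.*

*Proof.* Let $F$ be the conditional distribution function of $Y$, and suppress the argument $X$. Let $u$ lie at least $c_0/4$ from the endpoints of $\mathscr U$. By (C3), for $z$ in any fixed bounded set,
$$
c|z|\le|F(Q(u)+z)-u|\le C|z|,\qquad |F(Q(u)+z)-u-z/q(u)|\le Cz^2. \tag{3}
$$

*The pilot.* Put $\varepsilon=n^{-2/5}$, and let $\|\cdot\|_X$ be the $L_2$ norm under the law of $X$. Since $s\ge4$, a curve with $\|x\|_{(s)}\le L$ is within $Ck^{-4}$ of a polynomial of degree $k$. We may therefore replace $f$ in Step 1 by its projection onto the polynomials of degree $C\varepsilon^{-1/4}$, at a cost of $\varepsilon/4$. Thus $\log|\mathcal F_n|\le Cn^{1/10}\log n$.

The conditional excess check loss of $g\in\mathcal F_n$ is
$$\int_0^{g-Q(u)}\{F(Q(u)+z)-u\}\,dz.$$
By (3), its mean is of exact order $\|g-Q(u)\|_X^2$.

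Choose $g^*\in\mathcal F_n$ within $\varepsilon$ of $Q(u)$. Suppose that $\|g-Q(u)\|_X>C\varepsilon$ with $C$ large. The loss of $g$ minus the loss of $g^*$ is then bounded, has mean at least $c\|g-Q(u)\|_X^2$, and has variance at most $4\|g-Q(u)\|_X^2$. By Bernstein's inequality, $g$ is selected with probability at most $\exp(-cn^{1/5})$.

A union bound shows that, with probability tending to one, $\|\hat Q(u)-Q(u)\|_X\le C\varepsilon$ at all fitted levels. Consequently, at all grid points,
$$
\|\hat q(u)-q(u)\|_X\le C(\tau+\varepsilon/\tau)\le Cn^{-1/5}.
$$
We also require $\|\bar X-EX\|\le(nw)^{-1/2}$, which fails with probability at most $Cw$.

*Bias.* Put $\Delta=\hat Q(u)-Q(u)$. By (3),
$$
E^*\{Z(u)\mid X\}-Q(u)=\Delta\{1-\hat q(u)/q(u)\}+O(\Delta^2).
$$
The right side has mean absolute value at most $Cn^{-3/5}$. Therefore
$$
E^*\nabla\hat b(u)-\nabla b(u)=E\{\nabla Q(u)\}(EX-\bar X)+O(n^{-3/5}).
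$$
Both terms are $O(w^s)$, because $|\nabla Q|\le Lw$ and $w^s=(w/n)^{1/2}\ge n^{-4/7}$.

*Variance.* The mean squares of $\nabla\hat Q(u)$ and $\nabla\hat q(u)$ are at most $C(w^2+n^{-2/5})$. By (3), the indicators in $Z(u)$ and $Z(u+w)$ differ with probability at most $w+C\varepsilon$. All factors are bounded and $w\ge n^{-1/7}$, so $E^*\{\nabla Z(u)\}^2\le Cw$. The variance of $\nabla\hat b(u)$ is therefore at most $Cw/n=Cw^{2s}$. ∎

### S3 Proof of Theorem 1

Work on the event of Lemma 2.

*Detection.* By Chebyshev's inequality and a union bound, $\|\nabla^{m+1}(\hat b-b)\|\le w^{m+1/4}/2$ on the whole grid, except with probability
$$Cw^{-1}w^{2s-2m-1/2}\le Cw^{1/2}.$$
If $[u,u+(m+1)w]$ contains no vertex height, then $\|\nabla^{m+1}b(u)\|\le Cw^{m+1}$, so $u$ is not flagged.

Near a vertex height,
$$b(u)=b_-(u)+A_0(u-u_v)_+^m+O(|u-u_v|^{m+1}),$$
and $\|A_0\|\ge c$ by (C2). The sum of $\nabla^{m+1}(u-u_v)_+^m$ over the grid telescopes to $m!\,w^m$, and at most $m+2$ of its terms are nonzero. So $\|\nabla^{m+1}b\|\ge cw^m$ at some grid point near $u_v$, and that point is flagged. For large $n$ there is thus exactly one group for each vertex, and $u_v\in I$.

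*Heights.* The interpolation nodes belong to a nonrandom set of boundedly many grid points near $u_v$. By Lemma 2, $\hat b-b$ varies over this set by $O_p(w^s)$. Adding a constant to $\hat b$ does not change $\hat D$. Comparing $\hat p_\pm$ with the Taylor polynomials of $b_\pm$ gives
$$
\sup_I\|\hat D^{(j)}-D^{(j)}\|=O_p(w^{s-j}),\qquad 0\le j\le s-1. \tag{4}
$$
We have $D^{(m-1)}(u_v)=0$, and $\|D^{(m-1)}(u)\|\ge c|u-u_v|$ on $I$. Hence $\hat u-u_v=O_p(w^{s-m+1})$. By (4) again,
$$
\|\hat A_i-A_i\|=O_p(w^{s-m-i}),\qquad m+i\le s-1. \tag{5}
$$

*Times.* Put $V=\nu X(t')-X(t)$ and $\rho=|\nu-1|+|t-t'|$. By (C2), $\operatorname{sd}V\ge c|t-t'|$. By (C1) and (C2), $\operatorname{sd}V\ge c|\nu-1|-L|t-t'|$. Together these give $\operatorname{var}V\ge c\rho^2$.

On the other hand, with $f=\nu\Gamma_{t'}-\Gamma_t$,
$$\operatorname{var}V=\nu f(t')-f(t)\le C\rho\|f\|.$$
Thus
$$
\|\nu\Gamma_{t'}-\Gamma_t\|\ge c\,(|\nu-1|+|t-t'|). \tag{6}
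$$
The sample covariance has error $O_p(n^{-1/2})$ in $\mathcal H\otimes\mathcal H$, and point evaluations of derivatives up to order two are bounded on $\mathcal H$. So $\hat\Gamma_t$ and $\hat\Sigma_t$ have error $O_p(n^{-1/2})$, uniformly in $t$. By (6) and the definition of $(\hat\lambda,\hat t)$,
$$
c\,(|\hat\lambda-\lambda|+|\hat t-t_v|)\le2\|\hat A_0-A_0\|+(|\hat\lambda|+|\lambda|)\,O_p(n^{-1/2}).
$$
With (5) and $n^{-1/2}\le\delta_n$, this gives $|\hat\lambda-\lambda|+|\hat t-t_v|=O_p(\delta_n)$. The convex case follows.

*Edges.* For $j\le2$, the values at $t$ of the function $\Gamma_t^{(j)}$ and its first two derivatives form column $j$ of $\Sigma_t$. By Lemma 1, entry $i$ of
$$\Sigma_{t_v}^{-1}\big(A_i(t_v),A_i'(t_v),A_i''(t_v)\big)^\top$$
is therefore $\lambda\mu_i/i!$.

When $s\ge m+3$, (5) shows that $\hat A_1$ and $\hat A_2$ are consistent in $\mathcal H$. By (C6), the estimates (2) are then consistent. The candidate inclinations at a vertex are separated by $2c_0$, so all edges are joined correctly with probability tending to one.

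Finally, move the true vertices linearly to their estimates. A point can change from inside to outside, or back, only if it lies within $O_p(\delta_n)$ of $\partial P$. This proves the area bound. ∎

### S4 Proof of Theorem 2

We move one vertex horizontally and then cancel almost all of the effect by changing the slope inside the polygon. Write $\langle f,\psi\rangle(u)=\int f(t,u)\psi(t)\,dt$. Constants may now also depend on $\mathscr U$, on $a$ and on the bound for $\|X\|_{(a)}$.

**Two pentagons.** Fix a strictly convex pentagon $P_0$ in the interior of $\Omega$, with vertices $v_0,\dots,v_4$ at heights $u_0<\dots<u_4$. Its left side is the edge $v_0v_4$, on the line $t=\gamma_0(u)$. Let $t=\gamma(u)$ describe its right side.

For small $\theta\ge0$, obtain $P_\theta\subset P_0$ by moving $v_2$ to the left by $\theta$. Let $t=\gamma_j^\theta(u)$ be the line through $v_{j-1}$ and $v_j$, for $j=1,\dots,4$. Put
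$$
\Pi_\theta=\nu\,(t-\gamma_0)^\kappa\prod_{j=1}^4(\gamma_j^\theta-t)^\kappa ,
$$
where $\nu>0$ is a small constant.

Let $\zeta:\Omega\to[0,1]$ be smooth and equal to one near the edges $v_1v_2$ and $v_2v_3$. Choose its support strictly between the heights $u_0$ and $u_4$, and more than $2\eta_0$ to the right of the left side, for a fixed $\eta_0>0$. For small $\delta>0$, set
$$
\beta^0=\Pi_01_{P_0},\qquad F=\zeta\,(\Pi_\delta1_{P_\delta}-\Pi_01_{P_0}),\qquad \beta^1=\beta^0+F-S .
$$

Suppose that $S$ has compact support in the interior of $P_\delta$ and that $\|S\|_{(s)}$ is small enough. Then $\beta^1$ is $C^r$ and vanishes off $P_\delta$. On $P_\delta$ it equals $(1-\zeta)\Pi_0+\zeta\Pi_\delta-S$.

At distance $\varrho$ from $\partial P_\delta$, both $\Pi_0$ and $\Pi_\delta$ are at least $c\varrho^{2\kappa}$, while $|S|\le C\|S\|_{(s)}\varrho^s$. So the support of $\beta^1$ is exactly $P_\delta$. Since $S$ vanishes near the vertices, both slopes satisfy (C4) and (C5) when $\nu$, and then $c_*$, are small.

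**Distance between the laws.** Define the conditional laws by
$$Q_i(u\mid x)=u/2+\langle\beta^i,x\rangle(u),\qquad 0\le u\le1,$$
with the slopes extended by zero. The proof of Lemma 1, with $x(t)$ in place of $\Gamma_t$, gives $\|\langle\beta^i,x\rangle\|_{(2)}\le1/4$ for small $\nu$ and $\|S\|_{(s)}$. Hence (C3) holds, and both conditional laws have support $[0,1/2]$.

Put $\Delta=Q_1-Q_0=\langle F-S,x\rangle$. If $Q_0(u)=Q_1(u')$, then $|u-u'|\le4|\Delta(u)|$. At this value of the response, the densities $1/Q_0'(u)$ and $1/Q_1'(u')$ differ by at most $C(|\Delta(u)|+|\Delta'(u)|)$. The chi-squared divergence for one observation is therefore at most $C\sup_x\|\Delta\|_{H^1}^2$.

It follows that the two sample laws are within total variation $1/2$ as soon as
$$
\sup_x\|\langle F-S,x\rangle\|_{H^1}\le C\epsilon\,n^{-1/2} \tag{7}
$$
with $\epsilon$ small, where $x$ ranges over the possible curves. Since $|P_0\triangle P_\delta|=\delta(u_3-u_1)/2$, the two-point method (Tsybakov, 2009, Chapter 2) then gives the theorem. It remains to achieve (7) with $\delta=\epsilon\delta_n$.

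**Smoothing across levels.** On the support of $\zeta$,
$$
1_{P_\theta}=1\{t<\gamma_1^\theta\}+\sum_{j=1}^3 1\{u>u_j\}\big(1\{t<\gamma_{j+1}^\theta\}-1\{t<\gamma_j^\theta\}\big)
$$
almost everywhere. Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For small $h>0$, define $F_h$ like $F$, but with each $1\{u>u_j\}$ replaced by $\chi\{(u-u_j)/h\}$. Then $F_h$ vanishes for $t>\gamma(u)+C_1h$, for a constant $C_1\ge1$.

The lines $\gamma_j^\theta$ and $\gamma_{j+1}^\theta$ meet at the height $u_j$, which does not depend on $\theta$. The substitution used in Lemma 1 gives
$$
\int_{\gamma_j^\theta}^{\gamma_{j+1}^\theta}\zeta\Pi_\theta\psi\,dt
=(u-u_j)^m\int_0^1k_j(\theta,u,y)\,\psi\big((1-y)\gamma_j^\theta+y\gamma_{j+1}^\theta\big)\,dy,
$$
with $k_j$ smooth. Taking the difference between $\theta=\delta$ and $\theta=0$, we obtain
$$
\langle F_h,\psi\rangle=R_0+\sum_{j=1}^3\chi\Big(\frac{u-u_j}{h}\Big)(u-u_j)^mR_j,\qquad
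\|R_j\|_{(i)}\le C\delta\|\psi\|_{(i+1)}\quad(i\le s).
$$
The functions $R_0,\dots,R_3$ do not depend on $h$, and the same formula holds for $F$ with indicators in place of $\chi$. Consequently,
$$
\|\langle F_h,\psi\rangle\|_{(i)}\le C\delta h^{m-s}\|\psi\|_{(i+1)}\qquad(i\le s), \tag{8}
$$
$$
\|\langle F_h,\psi\rangle\|_{H^1}\le C\delta\|\psi\|_{(2)},\qquad
\|\langle F-F_h,\psi\rangle\|_{H^1}\le C\delta h^{m-1/2}\|\psi\|_{(2)}. \tag{9}
$$
The last bound holds because the function concerned and its derivative are $O(\delta h^{m-1}\|\psi\|_{(2)})$ and vanish off a set of length $6h$.

**Moving mass into the polygon.** We use a one-sided kernel with vanishing moments, as in the extension operator of Stein (1970). Choose $K\in C_c^\infty(1,2)$ with $\int K=1$ and $\int y^jK(y)\,dy=0$ for $1\le j<a$. Define
$$
T_\eta f(t,u)=\int f(t+\eta y,u)K(y)\,dy,\qquad x_\eta(t)=\int x(t-\eta y)K(y)\,dy,
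$$
after extending $x$ beyond $[0,1]$ with a comparable norm. These operators have three properties.

1. The operator $T_\eta$ moves supports to the left by between $\eta$ and $2\eta$. If $4C_1h\le\eta\le\eta_0$ and $4\delta\le\eta$, then $T_\eta F_h$ has compact support in the interior of $P_\delta$.
2. Apply (8) to $\psi=\eta^{-1}K\{(\cdot-t)/\eta\}$ and to its derivatives in $t$. This gives $\|T_\eta F_h\|_{(s)}\le C\delta h^{m-s}\eta^{-s-2}$.
3. We have $\langle f-T_\eta f,x\rangle=\langle f,x-x_\eta\rangle$. By Taylor's theorem, $\|x-x_\eta\|_{(2)}\le C\eta^{a-2}\|x\|_{(a)}$.

Fine detail in $u$ is expensive to reproduce, so we move it far into the polygon, where $T_\eta$ smooths most. Coarse detail must be cancelled accurately, so we move it only a short way.

Put $p=m+4$, $h_k=2^{pk}w$ and $\eta_k=2^{-k}\eta_0$. Let $N$ be the largest integer with $4C_1h_N\le\eta_N$, so that $\eta_N\le Cw^{1/(p+1)}$. Take $\delta=\epsilon w^{s-m}\le w$ and
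$$
S=\sum_{k=0}^{N-1}T_{\eta_k}(F_{h_k}-F_{h_{k+1}})+T_{\eta_N}F_{h_N}.
$$
By property 1, $S$ has compact support in the interior of $P_\delta$. By property 2,
$$
\|S\|_{(s)}\le C\epsilon\sum_{k\ge0}2^{-k\{p(s-m)-s-2\}}\le C\epsilon,
$$
because $p(s-m)-s-2=(m+3)(s-m)-m-2\ge1$.

The residual is
$$
F-S=(F-F_w)+\sum_{k=0}^{N-1}(\mathrm{Id}-T_{\eta_k})(F_{h_k}-F_{h_{k+1}})+(\mathrm{Id}-T_{\eta_N})F_{h_N}.
$$
By (9) and property 3,
$$
\|\langle F-S,x\rangle\|_{H^1}\le C\delta\Big\{w^{m-1/2}+\sum_{k=0}^{N-1}h_{k+1}^{m-1/2}\eta_k^{a-2}+\eta_N^{a-2}\Big\}.
$$
For $a=m(m+5)$ we have $a-2\ge(p+1)(m-1/2)$. The terms of the sum therefore decrease geometrically, and $\eta_N^{a-2}\le Cw^{m-1/2}$. The right side is at most $C\epsilon w^{s-1/2}=C\epsilon n^{-1/2}$, which is (7). ∎

Corollary 1 follows from Theorems 1 and 2.

### S5 Proof of Theorem 3

We keep the notation of S4. For a polynomial design, choose $K$ with enough vanishing moments that $x_\eta=x$ for every possible curve.

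*(a)* When $s=m$, the bound (8) also holds for $F$ itself, because $(u-u_j)_+^m$ belongs to $W^{m,\infty}$. Take $S=T_{\eta_0}F$ with $\delta$ small and fixed. Then $\|S\|_{(s)}\le C\delta$ and $\langle F-S,x\rangle=0$, so the two laws coincide.

*(b)* Vary $u_1,u_2,u_3$ within small fixed intervals so that each is at least $h=c/n_u$ from all the given levels. The constants in S4 are uniform over such pentagons. Take $S=T_{\eta_0}F_h$ and $\delta=\epsilon h^{s-m}$. Then $\|S\|_{(s)}\le C\epsilon$, and
$$\langle F-S,x\rangle=\langle F-F_h,x\rangle$$
vanishes at all the given levels.

*(c)* Keep the vertices fixed and put $\gamma_2^\theta=\gamma_2^0-\theta\varphi(u)$, where $\varphi\in C_c^\infty(u_1,u_2)$ is nonnegative and nonzero. Define $P_\theta$, $\Pi_\theta$ and $F$ accordingly. Now $F$ vanishes near the vertex heights, so
$$\|\langle F,\psi\rangle\|_{(i)}\le C\delta\|\psi\|_{(i+1)},\qquad i\le s.$$
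Take $S=T_\eta F$ and $\delta=\epsilon\eta^{s+2}$. As in properties 1–3, $S$ is supported in the interior of $P_\delta$, $\|S\|_{(s)}\le C\epsilon$, and
$$\|\langle F-S,x\rangle\|_{H^1}\le C\epsilon\eta^{s+a}.$$
The choice $\eta=n^{-1/(2s+2a)}$ gives (7), and the supports differ in area by $c\delta$. For a polynomial design the residual is zero, so $\eta$ may be fixed.

*(d)* Let $(t_*,u_*)$ be an interior point of $P_0$. Put
$$f=\epsilon\eta^s\varphi_1\{(t-t_*)/\eta\}\,\varphi_2(u),$$
where $\varphi_1\in C_c^\infty(0,1/2)$ and $\varphi_2$ is a smooth bump near $u_*$, both nonzero. Take $\beta^1=\beta^0+f-T_\eta f$. For small $\eta$ and $\epsilon$, this slope has support $P_0$ and satisfies (C3)–(C5).

The functions $f$ and $T_\eta f$ have disjoint supports, so
$$\|\beta^1-\beta^0\|_{L_2}\ge c\epsilon\eta^{s+1/2}\ge c\epsilon\eta^{s+2}.$$
Also $\|\langle f-T_\eta f,x\rangle\|_{H^1}\le C\epsilon\eta^{s+a}$, and this quantity is zero for a polynomial design. Choosing $\eta$ as in (c) completes the proof. ∎

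## References

Blåsten, E., Päivärinta, L. and Sylvester, J. (2014). Corners always scatter. *Communications in Mathematical Physics*, 331, 725–753.

Cardot, H., Crambes, C. and Sarda, P. (2005). Quantile regression when the covariates are functions. *Journal of Nonparametric Statistics*, 17, 841–856.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. *Journal of Multivariate Analysis*, 101, 395–408.

Firpo, S., Fortin, N. M. and Lemieux, T. (2009). Unconditional quantile regressions. *Econometrica*, 77, 953–973.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Annals of Statistics*, 34, 350–372.

Goldenshluger, A. and Zeevi, A. (2006). Recovering convex boundaries from blurred and noisy observations. *Annals of Statistics*, 34, 1375–1394.

Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. *Journal of the Royal Statistical Society, Series B*, 78, 637–653.

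Hendricks, W. and Koenker, R. (1992). Hierarchical spline models for conditional quantiles and the demand for electricity. *Journal of the American Statistical Association*, 87, 58–68.

Hu, B. and Cao, J. (2026). Locally sparse estimation for simultaneous functional quantile regression. arXiv:2602.01691.

James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Annals of Statistics*, 37, 2083–2108.

Kallus, N. and Oprescu, M. (2023). Robust and agnostic learning of conditional distributional treatment effects. *Proceedings of AISTATS 2023*.

Kato, K. (2012). Estimation in functional linear quantile regression. *Annals of Statistics*, 40, 3108–3136.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *Journal of Computational and Graphical Statistics*, 26, 306–318.

Milanfar, P., Verghese, G. C., Karl, W. C. and Willsky, A. S. (1995). Reconstructing polygons from moments with connections to array processing. *IEEE Transactions on Signal Processing*, 43, 432–443.

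Müller, H.-G. (1992). Change-points in nonparametric regression analysis. *Annals of Statistics*, 20, 737–761.

Quinto, E. T. (1993). Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM Journal on Mathematical Analysis*, 24, 1215–1225.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statistica Sinica*, 23, 25–50.
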